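# Lower Bounds for Bandwidth and Storage Allocation in the Presence of Previously Accepted Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

Leonardi, Marchetti-Spaccamela and Vitaletti studied the allocation of contiguous bandwidth to requests with real time constraints. Their constant approximation algorithms start from an empty channel, whereas in their application part of the channel is held by requests accepted earlier. We show that no constant ratio survives if these requests cannot be moved.

On a channel of $B$ slots with such reservations, the worst-case integrality gap of the natural Linear Programming formulation is $\Theta(\sqrt{\log B})$ if every request has a fixed time interval, even for bandwidths that are powers of two. With time windows and arbitrary bandwidths it is $\Theta(\log B/\log\log B)$. Both upper bounds are attained by randomized pseudopolynomial algorithms. We also prove that the problem with reservations is NP-hard to approximate within any constant, already for fixed times and powers of two.

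## 1 Introduction

Leonardi, Marchetti-Spaccamela and Vitaletti [LMV00] consider a satellite channel that is booked in advance for medical consultations. A request asks for a block of adjacent bandwidth slots, for a given duration within a time window, and offers a benefit. Accepted requests become disjoint rectangles in the time/bandwidth plane. Maximizing their total benefit is the Rectangle Packing (RP) problem. By rounding a Linear Program (LP), they report approximation ratio 12, and ratio 6 when bandwidths are powers of two. Bar-Noy et al. [BBFNS01] independently obtained a constant ratio.

As the introduction of [LMV00] explains, the manager of the channel decides on pending requests in the light of those already accepted. The RP problem leaves the latter out. We keep them as immovable rectangles and call the result *RP with reservations* (RPR). We ask how far the results of [LMV00] can be strengthened to cover it.

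Related problems suggest that a constant ratio should remain possible. If every request needs one slot, RPR is a scheduling problem on machines with periods of unavailability [KLPS07]. The constant approximations for unrelated machines [BGNS01] then apply.

A second related problem is storage allocation under a capacity profile. It is the case of RPR in which times are fixed and, at each time, the reserved slots are the topmost ones. It has a $(2+\epsilon)$-approximation [MW15]. With time windows, its non-contiguous analogue is APX-hard [AGHTW25].

A third is maximum weight independent set of rectangles, where every request has a single position. Its LP was recently shown to have constant gap, by Zerbib for unit weights and by Gajjala, Raman and Ray in general (see [Zer26]). Grandoni, Ingala and Uniyal [GIU15], building on [CH12], allow several positions per request. Their algorithm gives ratio $O(\log M/\log\log M)$ for RPR, where $M$ is the total number of positions. We know of no better published ratio for RPR, and of no published superconstant lower bound.

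**Results of the paper.** We study the LP that has a constraint for every time and slot. It is at least as strong as the LP with bandwidth constraints only. For RPR on $B$ slots we prove the following.

1. With fixed times the worst-case integrality gap is $\Theta(\sqrt{\log B})$. The lower bound uses only bandwidths that are powers of two.
2. With time windows it is $\Theta(\log B/\log\log B)$. This lower bound uses arbitrary bandwidths.
3. Approximation within any constant is NP-hard, even with fixed times, bandwidths that are powers of two, and polynomially bounded numbers.

The upper bounds are attained in expectation by randomized pseudopolynomial algorithms. They depend neither on the number of requests nor on the time horizon, and they extend to multiple channels. All three lower bounds need reservations. We leave open whether an algorithm that is not measured against this LP can do asymptotically better.

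Several of our tools have precedents. Nested intervals were used to encode an on-line game by Krawczyk and Walczak [KW17]. Grading rectangles by the load at a witness point follows [KT81, CW21] and is close to the notion of stability in [LMV00]. Corner intersections and crossings are treated separately as in [LNO04, CH12]. Amplifying hardness through a critical branching process is an idea of Halperin and Krauthgamer [HK03].

**Structure of the paper.** Section 2 defines the problem and the LP. Section 3 proves the lower bounds on the gap, and Section 4 gives the matching algorithms. Section 5 proves hardness of approximation. Section 6 treats multiple channels.

## 2 The RP problem with reservations

All intervals are intervals of integers, and logarithms are to base 2. Two disjoint intervals are *separated* if some integer lies between them. An interval covered by pairwise separated intervals lies inside one of them.

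A *cell* is a pair (time, slot) in $[0,T)\times[0,B)$, where $B\ge4$. Some cells are *reserved* and the others are *free*. Any set of cells can be held by earlier requests of unit size.

There are $n$ new requests $\langle r_i,d_i,b_i,l_i,\omega_i\rangle$. A *placement* of request $i$ is a rectangle $A=I_A\times Y_A$ of free cells, labelled with $i$, such that $I_A\subseteq[r_i,d_i)$, $|I_A|=l_i$ and $|Y_A|=b_i$. Its benefit is $\omega_A=\omega_i$. We allow rational benefits, which can be scaled to integers.

A feasible solution is a set of pairwise disjoint placements of distinct requests. The largest benefit of a feasible solution is $OPT$. An instance has *fixed times* if $d_i-r_i=l_i$ for all $i$. It is *aligned* if every $b_i$ is a power of two.

The LP has a variable $x_A\ge0$ for each placement:

$$\max\sum_A\omega_Ax_A\quad\text{s.t.}\quad\sum_{A\ni c}x_A\le1\ \ \text{for each cell }c,\qquad\sum_{A\text{ of request }i}x_A\le1\ \ \text{for each }i.$$

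The *gap* of an instance is $OPT(LP)/OPT$. Adding the constraints of the free cells at time $t$ gives the bandwidth constraint of [LMV00], with unrounded bandwidths and with the number of free slots as capacity. Our lower bounds therefore hold for that weaker formulation too.

## 3 Lower bounds on the integrality gap

We first define a selection problem on binary words and show that RPR can express it. We then build one such problem with a large gap, and draw it in the plane in two ways.

### 3.1 Nested systems

**Definition 3.1** *A nested system of order $k$ is a finite rooted forest in which every node $\tau$ has a depth $d(\tau)\in\{1,\dots,k\}$ and a set of jobs. Depths strictly decrease from parent to child. Each job of $\tau$ has a benefit and a list of binary words of length $d(\tau)$. The lists at one node are pairwise disjoint.*

*A selection picks at most one word from each list, so that no word picked at a node is a prefix of a word picked at a proper ancestor of that node. It earns the benefit of the jobs that it serves, namely those with a picked word.*

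For a word $z$ of length $d\le k$, let

$$\mathrm{lo}(z)=\sum_{p=1}^d2z_p4^{k-p},\qquad\mathrm{band}(z)=[\mathrm{lo}(z),\ \mathrm{lo}(z)+4^{k-d}).$$

The *double band* of a nonempty word $z$ starts at $\mathrm{lo}(z)$ and is twice as long as its band. The double bands of $z0$ and $z1$ are the two halves of $\mathrm{band}(z)$. Three facts follow.

- Two bands meet exactly when one word is a prefix of the other.
- Bands of distinct words of equal length are separated.
- The last element of $\mathrm{band}(z)$ lies in no band of a longer word.

An RPR instance *realizes* a nested system if the following conditions hold. Its requests are the jobs. The placements of a job correspond bijectively to the words of its list. Two distinct placements meet exactly when one belongs to a proper descendant of the node of the other, and its word is a prefix of the other's word. Feasible solutions are then the same as selections.

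**Lemma 3.1** *Every nested system of order $k$ is realized by an aligned instance with fixed times, with $B=4^k$ and with $T$ linear in the number of jobs and nodes.*

**Proof:** Give each node $\tau$, with $m$ jobs, a time interval $[\alpha,\beta)$ called its *frame*. Its *core* is $[\alpha+m,\beta-m)$. We choose the core nonempty and just long enough to hold disjoint frames of the children. The roots get disjoint frames.

The $i$-th job of $\tau$ has time interval $[\alpha+i-1,\ \beta-m+i)$ and bandwidth $4^{k-d(\tau)}$. These $m$ intervals are distinct and equally long. Each contains the core, and its first and last times lie outside the core. The *intended* placements of a job are the products of its interval with the bands of the words in its list. They meet exactly as required. We reserve every cell that lies in no intended placement.

It remains to exclude other placements. Suppose a job $J$ of $\tau$ is placed on slots $Y$, and let $t$ be its first or last time. The intended placements present at time $t$ belong to $\tau$ or to its ancestors. Hence $Y$ is covered by bands of words of length $d(\tau)$. These are separated and have size $|Y|$, so $Y=\mathrm{band}(z)$ for one such word $z$.

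The last slot of $Y$ lies in no band of a longer word. It is therefore free at time $t$ because of a job $J'$ of $\tau$ whose list contains $z$ and whose interval contains $t$. The lists are disjoint, so $J'$ is the same for both choices of $t$. Thus the interval of $J'$ contains that of $J$, and $J'=J$. ■

A word is *touched* by a set $W$ of words if it is a prefix of a member of $W$. Let $\varphi(W,d)$ be the fraction of the words of length $d$ that are touched by $W$. This is nonincreasing in $d$ and nondecreasing in $W$.

### 3.2 The gap for fixed times

Let $D=2^s$ with $s\ge1$. Put $e_j=2D(D-j)$ for $0\le j\le D$, and $k=e_0=2D^2$. For $1\le j\le D$ let
$$\Delta_j=\{e_j+D+1,\dots,e_{j-1}\},$$
a set of $D$ integers.

The nodes of the system $\mathcal N_D$ are the sequences $(d_1,\dots,d_j)\in\Delta_1\times\dots\times\Delta_j$ with $1\le j\le D$, ordered by extension. Such a node has *level* $j$ and depth $d_j$. It has one job for each word $w$ of length $d_j-s$, whose list consists of the $D$ extensions of $w$ of length $d_j$. The jobs of the node share the benefit $D^{-j}$ equally.

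Informally, each level must leave room for the later levels at some scale, and it does not know which of $D$ scales they will need.

**Lemma 3.2** *Any instance that realizes $\mathcal N_D$ has $OPT(LP)\ge D$ and $OPT\le3$.*

**Proof:** The placements through a cell belong to distinct nodes of one root-to-leaf path. So $x_A=1/D$ for all $A$ is feasible. It accepts every job completely, and each level has total benefit 1.

Now fix a selection, and choose $d_j\in\Delta_j$ uniformly and independently for all $j$. Let $g_j$ be the fraction of the jobs of node $(d_1,\dots,d_j)$ that are served. The selection has benefit $\mathbb E\sum_jg_j$. Let $W_j$ be the set of words picked at the first $j$ nodes of this path, and let $\Phi_j=\varphi(W_j,e_j)$. Then $\Phi_0=0$ and $\Phi_D\le1$.

Write $g_j=g_j'+g_j''$, where $g_j'$ counts the served jobs whose word $w$ is not touched by $W_{j-1}$. Each such $w$ is touched by $W_j$. Since $e_j\le d_j-s\le e_{j-1}$,

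$$g_j'\le\varphi(W_j,d_j-s)-\varphi(W_{j-1},d_j-s)\le\Phi_j-\Phi_{j-1}.$$

Call a word a *hole* if it is not touched by $W_{j-1}$, but becomes touched when its last bit is removed. The fraction of holes among the words of length $d$ is
$$h(d)=\varphi(W_{j-1},d-1)-\varphi(W_{j-1},d).$$

Consider a job counted by $g_j''$. Its word $w$ is touched by $W_{j-1}$, and its picked word is not. So the picked word has a prefix of length $d_j-i$, with $0\le i<s$, that is a hole. This hole extends $w$, so different jobs give different holes. There are $2^{d_j-s}$ jobs, and hence

$$g_j''\le\sum_{i=0}^{s-1}2^{s-i}\,h(d_j-i).$$

The set $W_{j-1}$ does not depend on $d_j$. For each $i$, the $D$ possible values of $d_j-i$ are distinct and lie in $\{e_j+1,\dots,e_{j-1}\}$. Also $\sum_i2^{s-i}\le2D$. Averaging over $d_j$ gives

$$\mathbb E\,g_j''\le2\,\mathbb E\big[\varphi(W_{j-1},e_j)-\varphi(W_{j-1},e_{j-1})\big]\le2\,\mathbb E[\Phi_j-\Phi_{j-1}].$$

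Summing over $j$, the benefit is at most $3\,\mathbb E\,\Phi_D\le3$. ■

**Theorem 3.3** *There are aligned RPR instances with fixed times whose gap is $\Omega(\sqrt{\log B})$.*

**Proof:** For $B=2^{4D^2}$, Lemmas 3.1 and 3.2 give gap at least $D/3=\frac16\sqrt{\log B}$. For other large $B$, take the largest $D$ that fits and reserve the extra slots. ■

### 3.3 The gap for time windows

With time windows we can exchange the axes, so that words become time intervals and the forest is drawn on the slots. This takes far fewer slots. A request may use any slots, so we tie it to its node by its shape.

**Lemma 3.4** *The system $\mathcal N_D$ is realized by an instance with time windows and $B\le2(2D^2)^D$.*

**Proof:** Let $N\le2D^D$ be the number of nodes. Number them $\nu(\tau)=1,\dots,N$ by nonincreasing depth, so that levels are nondecreasing. Let $H_j=N(2D)^{D-j}$ and $B=H_0$. The jobs of a node $\tau$ of level $j$ get duration and bandwidth

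$$l_\tau=N4^{k-d(\tau)}+\nu(\tau)-1,\qquad b_\tau=H_j+N-\nu(\tau).$$

As $\nu(\tau)$ increases, $l_\tau$ strictly increases and $b_\tau$ strictly decreases.

We have $H_j\le b_\tau<2H_j$ and $2DH_j=H_{j-1}$. So we can choose slot intervals $Y_\tau\subseteq[0,B)$ of size $b_\tau$ such that the interval of a child lies inside that of its parent. We can also keep the intervals of siblings, and those of the roots, pairwise separated.

Stretch all bands and double bands by the factor $N$ and read them as time intervals. The window of the job with word $w$ is the stretched band of $w$. For each word $z$ of length $d(\tau)$ put

$$I_\tau(z)=[N\,\mathrm{lo}(z),\ N\,\mathrm{lo}(z)+l_\tau),\qquad Q(\tau,z)=I_\tau(z)\times Y_\tau.$$

Reserve all cells outside the rectangles $Q(\tau,z)$.

The interval $I_\tau(z)$ contains the stretched band of $z$. It lies in the stretched double band of $z$ and misses its last time. Hence the intervals $I_\tau(z)$ of one node are pairwise separated, and each lies in the stretched band of every proper prefix of $z$. It follows that the rectangles $Q(\tau,z)$ meet as required. It also follows that $I_\tau(z)$ lies in the window of the job $w$ of $\tau$ exactly when $z$ extends $w$.

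We claim that every free rectangle $I\times Y$ lies in some $Q(\tau,z)$. By separation, $Y$ lies in the interval of a root. Let $\tau$ be the node of largest level with $Y\subseteq Y_\tau$. By separation again, some slot of $Y$ lies in the interval of no child of $\tau$. The free times of this slot come from $\tau$ and its ancestors, so they are covered by the separated intervals $I_\tau(z)$. Thus $I$ lies in one of them, which proves the claim.

If a job of node $\tau'$ fits inside $Q(\tau,z)$, then $l_{\tau'}\le l_\tau$ and $b_{\tau'}\le b_\tau$. This forces $\tau'=\tau$, and the placement equals $Q(\tau,z)$. ■

**Theorem 3.5** *There are RPR instances with time windows and arbitrary bandwidths whose gap is $\Omega(\log B/\log\log B)$.*

**Proof:** Take the largest power of two $D$ with $2(2D^2)^D\le B$, and apply Lemmas 3.2 and 3.4, reserving the extra slots. ■

## 4 An LP based approximation algorithm

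We now show that both lower bounds are tight. The algorithm has three steps:

1. Compute an optimal solution $x$ of the LP.
2. Classify the placements by the fractional load of the placements that span them vertically.
3. Sample placements and discard the conflicts.

### 4.1 Classifying the placements

In this section $k=\lceil\log(B+1)\rceil$. Arrange the slots in a binary search tree with levels $0,\dots,k-1$. The *pivot* of a placement $A$ is the slot of $Y_A$ closest to the root, so that $Y_A$ lies in the subtree of the pivot. Let $Y_A^+$ be the set of slots of $Y_A$ at or above the pivot, and $Y_A^-$ the set of those at or below it.

We say that $A$ *crosses* $A'$ if $I_A\subseteq I_{A'}$, $Y_{A'}\subseteq Y_A$, and the pivots differ. The pivot of $A$ is then a proper ancestor of the pivot of $A'$.

**Definition 4.1** *For a placement $A$ and a sign $*\in\{+,-\}$ let*

$$\sigma(A)=\max_{t\in I_A}\sum\{x_C:\ t\in I_C,\ Y_C\supseteq Y_A,\ C\text{ and }A\text{ have different pivots}\},$$

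$$\sigma^*(A)=\max_{t\in I_A}\sum\{x_C:\ t\in I_C,\ Y_C\supseteq Y_A^*\}.$$

*Given an integer $q\ge1$, the class of $A$ is $\lfloor q\,\sigma(A)\rfloor$. The placement is heavy if $\sigma^*(A)\ge\sigma(A)+1/q$ for both signs, and light otherwise.*

The cell constraints give $0\le\sigma(A)\le\sigma^*(A)\le1$. So there are at most $q+1$ classes.

**Lemma 4.1** *If $A$ crosses $A'$, then the class of $A'$ is at least the class of $A$. It is strictly larger if $A$ is heavy.*

**Proof:** The interval $Y_{A'}$ avoids the pivot of $A$, so $Y_{A'}\subseteq Y_A^*$ for some sign $*$. If $Y_C\supseteq Y_A^*$, then $Y_C$ contains $Y_{A'}$ and also the pivot of $A$. Hence $C$ and $A'$ have different pivots. Since $I_A\subseteq I_{A'}$, we get $\sigma(A')\ge\sigma^*(A)$. ■

**Lemma 4.2** *The light placements with a given pivot and a given class that are present at a given time have total $x$-value at most $8/q$.*

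**Proof:** Let the pivot be $v$, the class $c$ and the time $t$. For each such placement $A$, fix a time $t_A$ that attains $\sigma(A)$, and a sign $*$ with $\sigma^*(A)<\sigma(A)+1/q$. Split the placements into four sets, according to the sign and to whether $t_A\ge t$.

Let $S$ be one of these sets, and assume it is nonempty. Choose $A_1\in S$ with $t_{A_1}$ closest to $t$. Every member of $S$ is present at time $t_{A_1}$. The intervals $Y_A^*$ with $A\in S$ are nested, so we can choose $A_0\in S$ with the smallest one.

Consider the sum in the definition of $\sigma^*(A_0)$ at time $t_{A_1}$. It includes all members of $S$, which have pivot $v$. It also includes all terms of $\sigma(A_1)$, which have other pivots. Therefore

$$\frac cq+\sum_{A\in S}x_A\le\sigma^*(A_0)<\frac{c+2}q.$$

Each of the four sets thus has value less than $2/q$. ■

### 4.2 Sampling

Call a set of placements *sequential* if they have pairwise disjoint time intervals and distinct requests. The next lemma is the rounding argument of [BGNS01].

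**Lemma 4.3** *Let values $y_A\ge0$ have sum at most $1/2$ over the placements present at any one time, and over the placements of any one request. Then one can draw in polynomial time a sequential set that contains each $A$ with probability $y_A$.*

**Proof:** Scan the placements by starting time. Give $A$ the leftmost subset of the real interval $[0,1)$ that has measure $y_A$ and avoids the subsets of all earlier placements conflicting with it. These are the earlier placements of the same request and those present at the first time of $A$. Their total measure is at most $1-2y_A$, so the choice is possible. Each step adds at most one breakpoint. Output the placements whose subsets contain a uniformly random point. ■

Suppose a set of placements is partitioned into *groups*, with equal pivots always in the same group. Suppose a sequential set is drawn from each group independently, and each $A$ is drawn with probability $\gamma x_A$. The *cleaning* step discards a drawn placement $A$ if some placement drawn in another group has the same request or contains a corner cell of $A$.

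**Lemma 4.4** *Given that $A$ is drawn, cleaning discards it with probability at most $5\gamma$. The remaining placements have distinct requests. If two of them meet, they lie in different groups and one crosses the other.*

**Proof:** The bound follows from independence and five LP constraints, one for the request and one for each corner. Distinctness of the requests is immediate.

Two remaining placements that meet lie in different groups, so their pivots differ and neither contains a corner of the other. If $A'$ meets $A$ and contains no corner of $A$, then on some axis the projection of $A'$ lies strictly inside that of $A$. The same holds with the roles exchanged, necessarily on the other axis. So one placement crosses the other. ■

### 4.3 Obtaining a feasible solution

**Theorem 4.5** *A randomized algorithm, running in time polynomial in the input size, $B$ and $T$, finds an RPR solution of expected benefit $\Omega(OPT(LP)\log\log B/\log B)$. For instances with fixed times it achieves $\Omega(OPT(LP)/\sqrt{\log B})$. Bandwidths may be arbitrary.*

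**Proof:** We build one solution from the heavy placements and one from the light placements, and return the better one. The integers $q$ and $g$ are chosen below.

*Heavy placements.* Choose a class uniformly at random, and group its heavy placements by pivot. The members of a group that are present at one time share a cell. So we can draw from each group by Lemma 4.3 with $y=x/16$, and then clean. The result is feasible by Lemmas 4.1 and 4.4. Each heavy $A$ is in it with probability at least

$$\frac1{q+1}\cdot\frac{x_A}{16}\cdot\frac{11}{16}\ge\frac{x_A}{24(q+1)}.$$

*Light placements.* The *layer* of a slot at tree level $j$ is $\lfloor j/g\rfloor$. Each layer splits into subtrees of fewer than $2^g$ slots, which we call *clusters*. The *rank* of a placement is its class plus the layer of its pivot. There are at most $K=q+\lceil k/g\rceil$ ranks.

Choose a rank uniformly at random and keep the light placements of that rank. Neither class nor layer decreases along a crossing. So if one kept placement crosses another, their pivots lie in the same cluster. Also, all kept placements with pivots in one cluster have the same class.

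*Time windows.* Take $g=\lceil\frac12\log k\rceil$ and $q=2^g\le2\sqrt k$. Group the kept placements by cluster. By Lemma 4.2, a group has $x$-value at most $2^g\cdot8/q=8$ at any time. Draw with $y=x/16$ and clean. There are no crossings between different groups, so the result is feasible. Each light $A$ is in it with probability at least $x_A/(24K)$, and $K=O(k/\log k)$.

*Fixed times.* Take $q=g=\lceil\sqrt k\rceil$, so that $K\le2q$. Group the kept placements by pivot. *Activate* each slot independently with probability $1/(2g)$. Draw nothing from the group of an inactive slot. For an active slot, draw with $y=qx/16$.

Lemma 4.2 gives the time condition of Lemma 4.3. The request condition follows from it, because all placements of a request have the same time interval. Each kept $A$ is thus drawn with probability $x_A/32$.

Clean, and also discard $A$ if a proper ancestor of its pivot within its cluster is active. This removes all crossings, so the result is feasible. A drawn placement is discarded with probability at most $5/32+1/2$. Hence each light $A$ is in the result with probability at least $x_A/(100K)$.

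In both cases, each placement $A$ appears in its solution with probability $\Omega(x_A/K)$. The better solution therefore has expected benefit $\Omega(OPT(LP)/K)$. ■

## 5 Hardness of approximation

The bounds of Section 3 limit algorithms that are measured against the LP. We now use nested systems to exclude a constant ratio for all polynomial time algorithms, unless P = NP.

### 5.1 The source problem

We use two known results.

- For some $\epsilon>0$, it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves at least an $\epsilon$ fraction of the edges monochromatic [FHKS02].
- In a graph with independence number $\alpha$, any nonnegative vertex values satisfy $\sum_up_u^2+2\sum_{\text{edges }uv}p_up_v\ge(\sum_up_u)^2/\alpha$ [MS65].

Let $E$ be a multiset of three-element subsets (*triples*) of a set $V$, with every vertex in exactly 6 triples. Thus $|E|=2|V|$. Two vertices are adjacent if they share a triple.

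**Lemma 5.1** *For some $\delta>0$ it is NP-hard to distinguish the following cases.*

*Yes: some colouring $\chi:V\to\{1,2,3\}$ gives every triple all three colours.*

*No: every independent set has size at most $(1-\delta)|V|/3$.*

**Proof:** Take a 5-regular graph on $m$ vertices. Create vertices $(u,i)$ and $(e,i)$ for each vertex $u$, edge $e$ and $i\in\mathbb Z_3$. The triples are $\{u\}\times\mathbb Z_3$ for each $u$, five copies of $\{e\}\times\mathbb Z_3$ for each $e$, and $\{(u,i),(v,i),(e,i)\}$ for each $e=uv$ and $i$. There are $21m$ triples, and all degrees are 6.

Given a proper colouring of the graph by $\mathbb Z_3$, give each edge the colour missing at its ends. Give $(u,i)$ and $(e,i)$ the colour of $u$ or $e$ plus $i$. This is the Yes case.

Conversely, let $S$ be an independent set that misses $t$ of the triples $\{u\}\times\mathbb Z_3$. Colour $u$ with $i$ if $(u,i)\in S$, and arbitrarily otherwise. At most $5t$ edges are monochromatic. If every colouring has at least $5\epsilon m/2$ such edges, then $t\ge\epsilon m/2$. As $S$ meets exactly $6|S|$ triples, the No case holds with $\delta=\epsilon/42$. ■

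Fix an order of each triple and an integer $H\ge1$. A *pattern* $\theta$ assigns a member of $E$ to every sequence over $\{1,2,3\}$ of length less than $H$. For each $\lambda\in\{1,2,3\}^H$, it *yields* the string $v\in V^H$ in which $v_j$ is the $\lambda_j$-th vertex of $\theta(\lambda_1\dots\lambda_{j-1})$.

A pattern yields $3^H$ distinct strings. Every string is yielded by the same number $N_0=6^H|E|^{(3^H-1)/2-H}$ of patterns. For each $v$, number these patterns $n(v,\theta)=1,\dots,N_0$.

**Lemma 5.2** *Assume the No case, and let $w=3/|V|$. Let $\mathcal T$ be a random prefix-closed set of strings over $V$, with $\mathbb E\,|\mathcal T\cap V^j|\le2w^{-j}$ for $0\le j\le H$. Then an independent uniformly random pattern yields a string of $\mathcal T$ with probability at most $9/\sqrt{\delta H}$.*

**Proof:** For $v\in V^H$, let $p(v)=1$ if $v\in\mathcal T$ and $p(v)=0$ otherwise. For shorter $v$, let $p(v)$ be the average over $e\in E$ of $1-\prod_{u\in e}(1-p(vu))$. Then $p$ vanishes outside $\mathcal T$. Put

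$$P_j=w^j\,\mathbb E\sum_{v\in V^j}p(v),\qquad S_j=w^j\,\mathbb E\sum_{v\in V^j}p(v)^2.$$

The probability to be bounded is $P_0$.

For $|v|<H$ let $m(v)=w\sum_up(vu)$. Let $c(v)$ be the average over $e\in E$ of the sum of $p(vu)p(vu')$ over the three pairs $\{u,u'\}\subset e$. The product of three numbers in $[0,1]$ is at most a third of the sum of their pairwise products. Inclusion–exclusion therefore gives

$$\tfrac23c(v)\le m(v)-p(v).$$

In particular $P_0\le P_1\le\dots\le P_H$. Multiplying the Motzkin–Straus inequality by $w=6/|E|$ gives

$$w\sum_up(vu)^2+12c(v)\ge\frac{m(v)^2}{1-\delta}\ge(1+\delta)p(v)^2.$$

Together these imply $\delta S_j\le S_{j+1}-S_j+18(P_{j+1}-P_j)$. Hence $\delta\sum_{j<H}S_j\le S_H+18P_H\le38$. By the Cauchy–Schwarz inequality, $P_0^2\le P_j^2\le2S_j$. So $P_0^2\le76/(\delta H)$. ■

### 5.2 The reduction

Let $\kappa=1/(H^23^H)$ and $R=9^H/\kappa$. We build a nested system as follows.

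*Words.* The layout $\Lambda_0$ is a single *tag position*. The layout $\Lambda_h$ is a *vertex position* followed by $3R$ copies of $\Lambda_{h-1}$, named $(i,r)$ for $i\in\{1,2,3\}$ and $r\in\{1,\dots,R\}$. The copies with $i=3$ come first, then those with $i=2$, then those with $i=1$.

A word fills an initial segment of $\Lambda_H$ with letters. These come from $V$ at vertex positions and from $\{1,\dots,N_0\}$ at tag positions. Coding the letters by bit strings of one common length preserves the prefix relation. So we measure lengths in letters, and all fractions, including $\varphi$, refer to these words.

*Forest.* A *scenario* chooses $r(\alpha)\in\{1,\dots,R\}$ uniformly and independently for every nonempty sequence $\alpha$ over $\{1,2,3\}$ of length at most $H$. It gives each sequence a *block* of positions. The block of the empty sequence is $\Lambda_H$. The block of $\alpha i$ is the copy $(i,r(\alpha i))$ inside the block of $\alpha$. Let $s(\alpha)$ be the number of positions before the block of $\alpha$.

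The *steps* are the sequences $a\in\{1,2,3\}^H$, in lexicographic order. We write $a_{\le j}$ for the prefix of $a$ of length $j$. The value $r(\alpha)$ is revealed at the first step that extends $\alpha$. A node consists of a step together with the values revealed up to and including that step. Its parent is the corresponding node of the previous step. Root-to-leaf paths thus correspond to scenarios.

A node of step $a$ has depth $s(a)+1$. By the order of the copies, depths strictly decrease along each path.

*Jobs.* At a node of step $a$, the *special* positions are $s(a_{\le j-1})+1$ for $j=1,\dots,H$. A *filler* $y$ assigns letters to the other positions among the first $s(a)$. For $v\in V^j$, let $y[v]$ be the word of length $s(a_{\le j})$ that carries $v$ in the first $j$ special positions and agrees with $y$ elsewhere.

There is one job for each filler $y$ and pattern $\theta$. For each string $v$ yielded by $\theta$, its list contains $y[v]$ followed by the tag $n(v,\theta)$. These lists partition the words of length $s(a)+1$ into sets of size $3^H$.

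The jobs of a node share equally a benefit equal to the probability of that node. The total benefit is $3^H$.

### 5.3 The analysis

Fix a selection. Given a scenario, let $W_\alpha$ be the set of words picked on its path at the steps that extend $\alpha$. Call a word *full* if it fills $\Lambda_H$, and let $\mu$ be the uniform measure on full words.

A word of length $s(\alpha)$ is *$\alpha$-dense* if at least a $\kappa$ fraction of its full extensions have a prefix in $W_\alpha$. Let $F_\alpha$ be the set of full words with an $\alpha$-dense prefix. Let $X_\alpha$ be the intersection of the sets $F_\beta$ over the nonempty prefixes $\beta$ of $\alpha$.

**Lemma 5.3** *For every $j\le H$ we have $\mathbb E\sum_{|\alpha|=j}\mu(X_\alpha)\le2$, where the expectation is over the scenario.*

**Proof:** We show that $\mathbb E\,\mu(F_{\beta i}\cap F_{\beta i'})\le1/(\kappa R)$ whenever $i'<i$. Condition on the values revealed before the first step that extends $\beta i$. This fixes the block of $\beta$ and the set $W=W_{\beta i'}$, while $r(\beta i)$ is still uniform. Let $b=s(\beta i)$, and let $L$ be the length of the block of $\beta i$.

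Take a member of $F_{\beta i}\cap F_{\beta i'}$, and let $z$ be its prefix of length $b$. The member also has a $\beta i'$-dense prefix, which extends $z$ and is touched by $W$. So $z$ is touched by $W$.

The word $z$ is $\beta i$-dense, and the words of $W_{\beta i}$ have length at most $b+L$. So at least a $\kappa$ fraction of the extensions of $z$ to length $b+L$ have a prefix in $W_{\beta i}$. By the definition of a selection, none of these extensions is touched by $W$. Hence

$$\kappa\,\mu(F_{\beta i}\cap F_{\beta i'})\le\varphi(W,b)-\varphi(W,b+L).$$

The $R$ possible blocks of $\beta i$ are consecutive, so the $R$ possible right-hand sides sum to at most 1. This proves the claim.

For distinct $\alpha,\alpha'$ of length $j$, the set $X_\alpha\cap X_{\alpha'}$ lies in one such intersection. There are fewer than $9^H$ pairs. By the Bonferroni inequality, the expected sum is at most $1+9^H/(\kappa R)=2$. ■

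**Theorem 5.4** *For every constant $\rho\ge1$ it is NP-hard to approximate RPR within $\rho$, even on aligned instances with fixed times and polynomially bounded numbers.*

**Proof:** For constant $H$, the forest and the layout have constant size, and a letter takes $O(\log|V|)$ bits. Lemma 3.1 therefore gives in polynomial time an instance in which $n$, $B$, $T$ and the scaled benefits are polynomial in $|V|$.

In the Yes case, every pattern yields, for each step $a$, a string $v$ with $\chi(v_j)=a_j$ for all $j$. Serve each job of step $a$ by the corresponding word. Suppose two steps on a path first differ in coordinate $j$. They have the same $j$-th special position, and their picked words carry vertices of different colours there. So this is a selection, and $OPT=3^H$.

In the No case, fix a selection. Choose a scenario, a step $a$, a filler $y$ and a pattern $\theta$, each uniformly. The benefit of the selection is $3^H$ times the probability that job $(y,\theta)$ is served at the resulting node.

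Let $\mathcal T$ be the set of strings $v$ of length at most $H$ such that $y[v_{\le j}]$ is $a_{\le j}$-dense for all $1\le j\le|v|$. This set is prefix-closed and independent of $\theta$. For uniform $y$ and uniform $v\in V^j$, the word $y[v]$ is uniform. So Lemma 5.3 gives

$$\mathbb E\,|\mathcal T\cap V^j|=|V|^j\,3^{-j}\,\mathbb E\sum_{|\alpha|=j}\mu(X_\alpha)\le2w^{-j}.$$

By Lemma 5.2, the job is served through a string of $\mathcal T$ with probability at most $9/\sqrt{\delta H}$.

Any other picked word of step $a$ has, for some $j$, a prefix of length $s(a_{\le j})$ that is not $a_{\le j}$-dense. It belongs to $W_{a_{\le j}}$. So for each $j$, such words form at most a $\kappa$ fraction of the words of length $s(a)+1$. Each list has $3^H$ words, so altogether they serve at most a fraction $3^HH\kappa=1/H$ of the jobs. Hence

$$OPT\le3^H\left(\frac9{\sqrt{\delta H}}+\frac1H\right).$$

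This is less than $3^H/\rho$ for a sufficiently large constant $H$. ■

## 6 The multiple channel case

Suppose there are several channels, each with at most $B$ slots and its own reservations, and a request may be placed on any of them. We use the LP of Section 2 with the placements of all channels, and build one search tree per channel. Placements on different channels never meet. Lemmas 4.1 and 4.2 concern one tree at a time, and cleaning already removes repeated requests across groups. The proof of Theorem 4.5 therefore applies unchanged. The lower bounds need only one channel.

**Theorem 6.1** *For RPR on any number of channels of at most $B$ slots each, the worst-case gap is $\Theta(\sqrt{\log B})$ with fixed times. It is $\Theta(\log B/\log\log B)$ with time windows and arbitrary bandwidths. Both ratios are attained in expectation in randomized pseudopolynomial time.*
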